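# A short proof of factorization invariance for the maximum-entropy sampling problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The factorization bound for the constrained maximum-entropy sampling problem is computed from a factorization $C=FF^\top$ of a covariance matrix. Chen, Fampa and Lee showed that neither the bound nor its power to fix variables depends on $F$, using a theorem that transfers dual feasible solutions from one factor to another. We give a short proof of the transfer, based on one shift and one orthogonal projection. The original statement also asserts that the objective value can be preserved exactly. We show that this is false for certain pairs of factors, we identify those pairs, and we prove it for all others. The objective value never needs to increase, so the consequences for bounding and fixing stand.

## 1. Introduction

Fix a symmetric positive semidefinite matrix $C$ of order $n$ and rank $r$, an integer $s$ with $0<s<n$ and $s\le r$, and data $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$. The *constrained maximum-entropy sampling problem* is

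$$
\max\left\{\log\det C[S(x),S(x)] \;:\; \mathbf e^\top x=s,\ Ax\le b,\ x\in\{0,1\}^n\right\}, \tag{CMESP}
$$

where $C[S(x),S(x)]$ is the principal submatrix on the support of $x$. It is NP-hard even without side constraints (Ko, Lee and Queyranne 1995). Exact algorithms use branch-and-bound; see Fampa and Lee (2022).

One of the best upper bounds is the *factorization bound*, which originates with Nikolov (2015) and Li and Xie (2020). Chen, Fampa and Lee (2023), henceforth CFL, defined it for an arbitrary factorization $C=FF^\top$ as the value of a convex program, DFact. Their main structural result, Theorem 2.2, transfers feasible solutions of DFact between any two factors, changing only the matrix variable. (Statements and numbering refer to the arXiv version.)

Their proof has three stages. It builds singular-value decompositions of the factors with common left singular vectors. It reduces to square factors by appending zero columns, which requires a block extension in one direction and Cauchy interlacing in the other. It then applies an orthogonal change of variables. Ponte, Fampa and Lee (2024) refer to this argument for a generalized bound, and Machado, Fampa, Lee and Ponte (2026) follow it for an augmented one. CFL also have a brief second argument, but it concerns only the optimal value, and it rests on strong duality and on Nikolov's formula for the dual of DFact.

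In Section 2, we construct the transferred solution directly, with no singular-value decompositions, no reduction to square factors, and no duality. Specifically:

- We prove that a transfer always exists that does not increase the objective value, and that it preserves the value when the new factor has at least as many columns as the old one.
- For the remaining pairs of factors, we determine exactly when the value can always be preserved. This proves CFL's statement in every case in which it is true.
- We note that the same construction handles the generalized and augmented bounds.

Section 3 has concluding comments.

**Notation.** We write $\mathbb S^k$ for the symmetric matrices of order $k$, and $\mathbf e$ for a vector of ones. For symmetric $M$, the $\ell$-th greatest eigenvalue is $\lambda_\ell(M)$ and the $\ell$-th least is $\mu_\ell(M)$. The symbols $\circ$ and $\bullet$ stand for the entrywise product and the trace inner product. We use two textbook facts (Horn and Johnson 2013, Theorem 1.3.22 and Corollary 4.3.12):

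- **(E1)** If $B\in\mathbb R^{p\times q}$, then $\lambda_\ell(BB^\top)=\lambda_\ell(B^\top B)$ for $\ell\le\min\{p,q\}$.
- **(E2)** If $M$ is symmetric and $P\succeq0$, then $\lambda_\ell(M)\le\lambda_\ell(M+P)$ for all $\ell$.

## 2. Upper bounds

### 2.1. DFact

Let $C=FF^\top$ with $F\in\mathbb R^{n\times k}$. Then $F$ has rank $r$, so $k\ge r\ge s$ and $\dim\ker F=k-r$. Put

$$
f(\Theta,\nu,\pi,\tau):=-\sum_{\ell=1}^s\log\mu_\ell(\Theta)+\nu^\top\mathbf e+\pi^\top b+\tau s-s .
$$

The factorization bound is the value of

$$
\begin{array}{ll}
\inf & f(\Theta,\nu,\pi,\tau)\\
\text{subject to} & \operatorname{diag}(F\Theta F^\top)+\upsilon-\nu-A^\top\pi-\tau\mathbf e=0,\\
& \Theta\succ0,\ \ \upsilon\ge0,\ \ \nu\ge0,\ \ \pi\ge0,
\end{array}
\tag{DFact}
$$

where $\Theta\in\mathbb S^k$, $\upsilon,\nu\in\mathbb R^n$, $\pi\in\mathbb R^m$ and $\tau\in\mathbb R$. We write $\mathrm{DFact}(F)$ to indicate the factor.

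The objective involves the *least* eigenvalues of $\Theta$. If we write $\Theta=\theta I-BB^\top$, these correspond to the *greatest* eigenvalues of $B^\top B$, however many rows $B$ has. This lets us compare factors of different widths directly.

**Theorem 2.1.** *Suppose that $C=F_1F_1^\top=F_2F_2^\top$, with $F_j\in\mathbb R^{n\times k_j}$, and that $(\Theta_1,\upsilon,\nu,\pi,\tau)$ is feasible for $\mathrm{DFact}(F_1)$. Then there is a $\Theta_2$ such that $(\Theta_2,\upsilon,\nu,\pi,\tau)$ is feasible for $\mathrm{DFact}(F_2)$ and*

$$
f(\Theta_2,\nu,\pi,\tau)\le f(\Theta_1,\nu,\pi,\tau), \tag{1}
$$

*with equality if $k_1\le k_2$.*

*Proof.* Let $\theta:=\lambda_1(\Theta_1)$, and write $\Theta_1=\theta I-B_1B_1^\top$ with $B_1$ square. Projecting the columns of $B_1$ onto the range of $F_1^\top$ gives

$$
B_1=F_1^\top X+R_1,\qquad F_1R_1=0 .
$$

If $k_1\le k_2$, then $\dim\ker F_1\le\dim\ker F_2$, and we obtain $R_2$ by applying a linear isometry from $\ker F_1$ into $\ker F_2$ to the columns of $R_1$. Otherwise, let $R_2:=0\in\mathbb R^{k_2\times k_1}$. Define

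$$
B_2:=F_2^\top X+R_2,\qquad \Theta_2:=\theta I-B_2B_2^\top .
$$

For $j=1,2$, we have $F_jR_j=0$, so $F_jB_j=CX$ and $B_j^\top B_j=X^\top CX+R_j^\top R_j$. Hence, using (E1) for the second line,

$$
F_j\Theta_jF_j^\top=\theta C-CXX^\top C, \tag{2}
$$

$$
\mu_\ell(\Theta_j)=\theta-\lambda_\ell\!\left(X^\top CX+R_j^\top R_j\right),\qquad 1\le\ell\le s. \tag{3}
$$

The right side of (2) does not depend on $j$, so $\Theta_2$ satisfies the equality constraint. If $k_1\le k_2$, then $R_2^\top R_2=R_1^\top R_1$, and (3) gives $\mu_\ell(\Theta_2)=\mu_\ell(\Theta_1)$ for $\ell\le s$. Otherwise $R_2=0$, and (3) with (E2) gives $\mu_\ell(\Theta_2)\ge\mu_\ell(\Theta_1)$ for $\ell\le s$. Taking $\ell=1$ shows that $\Theta_2\succ0$, and summing logarithms gives the claims about $f$. ∎

We turn to the consequences for branch-and-bound. Let LB be the value of a feasible solution of CMESP. Given a feasible solution of DFact with objective value $\zeta$, the *fixing test* of CFL (Theorem 2.7) sets $x_i=0$ if $\zeta-\mathrm{LB}<\upsilon_i$, and sets $x_i=1$ if $\zeta-\mathrm{LB}<\nu_i$.

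**Corollary 2.2.** *All factorizations of $C$ give the same bound. Moreover, the variables that the test fixes from a feasible solution of $\mathrm{DFact}(F_1)$ are all fixed, at the same values, from a feasible solution of $\mathrm{DFact}(F_2)$.*

*Proof.* For the first claim, apply (1) in both directions. For the second, the transfer leaves $\upsilon$ and $\nu$ unchanged and does not increase $\zeta$. ∎

**Remark 2.3.** Several ingredients have precedents. CFL use $\lambda_1(\Theta)$ to fill out their block extension, and they apply (E1) to the dual of DFact in their second argument. The correspondence $F_1^\top y\mapsto F_2^\top y$ is the classical idea behind the lemma of Douglas (1966), although we do not invoke that lemma. The simplification here comes from applying this correspondence to a square root of $\theta I-\Theta_1$.

### 2.2. Equal objective values

Theorem 2.2 of CFL is the statement of Theorem 2.1 with equality in (1) for all $r\le k_1,k_2\le n$. We have proved it for $k_1\le k_2$. For $k_1>k_2$, it needs a further hypothesis.

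**Example 2.4.** Take $n=2$, $s=1$, no side constraints, and

$$
C=F_1=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad
F_2=\begin{pmatrix}1\\0\end{pmatrix},\qquad
\Theta_1=\begin{pmatrix}1&0\\0&1/2\end{pmatrix}.
$$

With $\upsilon=0$, $\nu=(1,0)^\top$ and $\tau=0$, we get a feasible solution of $\mathrm{DFact}(F_1)$ of value $\log 2$. With the same $\upsilon,\nu,\tau$, the constraint of $\mathrm{DFact}(F_2)$ forces $\Theta_2=1$, and the value is $0$.

The next result gives the exact hypothesis.

**Theorem 2.5.** *In the setting of Theorem 2.1, suppose that $k_1>k_2$. Every feasible solution of $\mathrm{DFact}(F_1)$ admits a feasible $\Theta_2$ with equality in (1) if and only if*

$$
\operatorname{rank}(C\circ C)<k_2(k_2+1)/2. \tag{4}
$$

*Condition (4) holds whenever $k_2>r$.*

*Proof.* Define $\mathcal D(Z):=\operatorname{diag}(F_2ZF_2^\top)$ for $Z\in\mathbb S^{k_2}$. If $g_i^\top$ is row $i$ of $F_2$, then $\mathcal D(Z)_i=(g_ig_i^\top)\bullet Z$. The matrices $g_ig_i^\top$ have Gram matrix $C\circ C$, so $\mathcal D$ and $C\circ C$ have the same rank. Thus (4) says that $\mathcal D(Z)=0$ for some $Z\ne0$. If $k_2>r$, we may take $Z=uu^\top$ with $0\ne u\in\ker F_2$.

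Suppose that such a $Z$ exists. Changing its sign if necessary, we may assume that it has a negative eigenvalue. Take $\Theta_2$ from Theorem 2.1, and let $\bar\alpha$ be the least $\alpha>0$ for which $\Theta_2+\alpha Z$ is singular. For $0\le\alpha<\bar\alpha$, the solution $(\Theta_2+\alpha Z,\upsilon,\nu,\pi,\tau)$ is feasible, and its value is continuous in $\alpha$. At $\alpha=0$, the value is at most $f(\Theta_1,\nu,\pi,\tau)$. As $\alpha\uparrow\bar\alpha$, it tends to $+\infty$, because the least eigenvalue tends to $0$ and the others stay bounded. So some $\alpha$ gives equality.

Suppose instead that $\mathcal D$ is injective. As $k_1>k_2\ge r$, there is a unit vector $w\in\ker F_1$. Then

$$
\Theta_1:=I-\tfrac12ww^\top,\quad \upsilon:=0,\quad \nu:=\operatorname{diag}(C),\quad \pi:=0,\quad \tau:=0
$$

is feasible for $\mathrm{DFact}(F_1)$. A feasible $\Theta_2$ must satisfy $\mathcal D(\Theta_2)=\operatorname{diag}(C)=\mathcal D(I)$. Hence $\Theta_2=I$, and the two sides of (1) differ by $\log2$. ∎

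**Remark 2.6.** The original statement therefore fails precisely when $k_1>k_2=r$ and $\operatorname{rank}(C\circ C)=r(r+1)/2$. In that case $\mathcal D$ is injective, so the matrix built in Theorem 2.1 is the only feasible choice of $\Theta_2$. Thus, whenever a particular solution has a transfer of equal value, our proofs produce one. The condition that the matrices $g_ig_i^\top$ span $\mathbb S^r$ is familiar from the characterization of extreme correlation matrices; see Li and Tam (1994).

**Remark 2.7.** In CFL's proof, equality is lost when the appended zero columns are removed. That step preserves the optimal value, but it can lower the value of an individual solution. CFL apply their theorem to the value of the bound, to the comparison with the spectral bound, and to variable fixing. Corollary 2.2 suffices for all three.

### 2.3. DGFact and DGFact⁺

The proof of Theorem 2.1 uses little about the objective. Identity (3) is valid for all $\ell\le\min\{k_1,k_2\}$, whatever the rank of $C$. So the theorem holds, with the same proof, when $-\sum_{\ell=1}^s\log\mu_\ell(\Theta)$ is replaced by

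$$
\sum_{\ell=1}^t h(\mu_\ell(\Theta)),
$$

where $t\le\min\{k_1,k_2\}$ and $h$ is nonincreasing on $(0,\infty)$.

Up to an additive constant, the generalized bound DGFact has this form with $h=-\log$. The augmented bound DGFact⁺ has it with another nonincreasing $h$, and with a positive semidefinite matrix $C-\psi I$ in place of $C$. We thus also recover the invariance results of Ponte, Fampa and Lee (2024, Theorem 6) and of Machado, Fampa, Lee and Ponte (2026, Theorem 7).

## 3. Discussion

Identities (2) and (3) explain the invariance. Once $\Theta$ is written as $\theta I-BB^\top$, the part of $B$ in the range of $F^\top$ enters the constraint and the objective through expressions in $C$ and $X$ alone. The part in $\ker F$ does not affect the equality constraint, and discarding it cannot worsen the objective.

In particular, we may always take $R_2=0$ if inequality (1) is all that is wanted. A single pair $(\theta,X)$ then supplies the matrix $\theta I-F^\top XX^\top F$ for every factor $F$ of $C$. The resulting solution bounds and fixes at least as well as the one we started from.
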